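# Probabilistic Search in Switching Environments: The Exact Order of the Minimax Regret, and Its Constant for Many Strategies in High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The best of $M$ strategies is to be tracked during $T$ measurements in a random environment with responses in $[0,1]$ and at most $S$ stationary segments. A probabilistic search procedure with constant parameters, tuned to $S/T$, is shown to have regret $O(\sqrt{MST})$ for all $M$, $S$, and $T$. This removes the logarithmic factor from the known general upper bounds and meets the known lower bound. For many strategies and high noise the constant is determined as well. Suppose that the response variances are at most a fixed $\sigma^2>0$ and that the means at any one time differ by at most $\delta$. If $M,S\to\infty$, $\delta\to0$, and $\delta^2T/(MS)\to\infty$, then the minimax regret is $(1+o(1))\,\sigma\sqrt{2MST}$, and the search attains it. The changes need not be well separated or large enough to be detected.

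## I. Introduction

Learning automata have been intended for changing environments since the work of Tsetlin [2]. Devroye [1] proposed probabilistic search as a competitor of stochastic automata with variable structures (SAVS), particularly when the strategies are numerous and the noise is large. For nonstationary environments he suggested holding the search parameters constant. He analyzed that version in stationary environments only, and closed by asking how it compares with the SAVS when the environment does change. Behind this lies a more basic question: how well can any procedure track the best strategy, and can a search with constant parameters do as well?

The problem is now known as the switching, or piecewise stationary, bandit problem. For $T\ge MS$, a regret of order $\sqrt{MST}$ is unavoidable, by the stationary lower bound of Auer *et al.* [3]. The same paper gives an upper bound of order $\sqrt{MST\log(MT)}$. Audibert and Bubeck [4] removed the logarithm for $S=1$, but their tracking bound retains one. So do the bounds for discounted and sliding-window rules [5] and for procedures that adapt to an unknown $S$ [6], [7].

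Bounds without a logarithm are known when all strategies change together and the changes are detectable and well separated [8]. They are also known in the different model of a variation budget [9]. For many strategies, a sharp leading constant has been studied in the stationary selection problem [10]. To our knowledge, neither the exact order nor the constant was known for general switching environments.

We determine the order for all $M$, $S$, and $T$, and the constant in the regime emphasized in [1], that of many strategies and high noise. Both are attained by one variant of probabilistic search. As in [1], it has a basepoint, randomly generated trial strategies, and a threshold by which a trial must improve on the basepoint. Unlike those of [1], the trials are sequential and may interrupt one another.

Several ingredients are borrowed. A trial is a one-sided cumulative sum test, as in Page [11] and in Zigangirov's scanning problem [12]. Agents that pay for control out of an account appear in Baum's learning economies [13]. Interrupted service is treated as a branching process, as in Kendall's analysis of busy periods [14]. The two main terms of our bound are analogous to Haldane's mutation load and fixation probability [15]. The lower bound uses hidden changes, as in [5] and [16].

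## II. The Probabilistic Search Procedure

Let $Z=\{z_1,\cdots,z_M\}$, $M\ge2$, be the *set of strategies*. At step $t$ one strategy is applied, and a *response* $\zeta_t\in[0,1]$ is drawn afresh from its current distribution. Responses are rewards here; the convention of [1] is recovered by using $1-\zeta_t$. The current mean of $z$ is $Q_t(z)$, and $Q_t^*=\max_zQ_t(z)$.

The steps $1,\cdots,T$ are divided into at most $S$ *segments*, within each of which all distributions stay fixed. We suppose that at every step

$$\operatorname{Var}\{\zeta_t\mid z\}\le\sigma^2,\qquad Q_t^*-Q_t(z)\le\delta,\qquad\text{for all } z\in Z, \tag{1}$$

where $0<\sigma\le1/2$ and $0<\delta\le1$. With $\sigma=1/2$ and $\delta=1$, (1) is no restriction. The *regret* is

$$R_T=E\sum_{t=1}^T(Q_t^*-\zeta_t). \tag{2}$$

The *minimax regret* $R^*$ is the infimum over all procedures of the supremum of $R_T$ over all such environments, fixed in advance. A procedure may be randomized, may have unlimited memory, and may know $M,S,T,\sigma,\delta$.

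The search has two parameters, a *spending rate* $\theta\in(0,1/4]$ and a *tolerance* $\eta\in(0,1/20]$. Put

$$b=3/\eta,\qquad \alpha=\theta/(b+3),\qquad \varepsilon=\eta\theta. \tag{3}$$

Choose $\Lambda\ge8$, depending only on $\eta$, such that

$$32(b+3)\sum_{k\ge0}2^kg_k\le\eta^3,\qquad g_k\triangleq\exp(-\Lambda2^{k/2}/10), \tag{4}$$

and define the nonincreasing sequence

$$r(n)=\min_{k=0,1,\cdots}\left\{2^k\varepsilon+\frac{\Lambda2^{-k/2}}{\varepsilon n}\right\},\qquad n\ge1. \tag{5}$$

Clearly $r(n)\ge\varepsilon$. With $N=\Lambda/\varepsilon^2$, the choices $k=\lceil\frac23\log_2(N/n)\rceil$ and $k=0$ give

$$r(n)\le4\varepsilon(N/n)^{2/3}\quad(n\le N),\qquad r(n)\le2\varepsilon\quad(n\ge N). \tag{6}$$

The *state* is a stack of *trials*, initially empty. A trial has a strategy, an *opening price* $a$, an *account*, an *age* $n$ (the number of its measurements so far), and the average $m_n$ of its perturbed responses. Its next measurement is made at the *price*

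$$\pi_0=a,\qquad \pi_n=\max\left\{a,\ \varepsilon\left\lfloor\frac{m_n-2r(n)}{\varepsilon}\right\rfloor\right\}\quad(n\ge1). \tag{7}$$

The strategy of the top trial is the *basepoint*. Step $t$ is as follows.

1) Apply the basepoint and observe $\zeta_t$. Let $a_t$ be the price of this measurement. If the stack is empty, apply $z_1$, put $a_t=0$, and go to 3).

2) Form the *perturbed response* $y_t=\zeta_t+\xi_t$, where $\xi_t=\pm\eta$ according to an independent fair coin. Add $y_t-a_t$ to the account of the top trial, and update its age and average. Remove the trial if its account is no longer positive.

3) With probability $\alpha$, put a new trial on top of the stack. Its strategy is uniformly distributed on $Z$, its opening price is $\min\{a_t+\varepsilon,2\}$, and its account is $b$.

All prices lie in $[0,2]$, and those below $2$ are multiples of $\varepsilon$. An account always exceeds $-3$, even at removal.

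The accounts ensure that the responses fall short of the prices by at most $\theta$ per step on average, whatever the environment does. It remains to show that the prices are not too low. A trial of the best strategy that survives raises its own price nearly to $Q^*$, and everything later placed above it inherits that price. We shall see that about one such trial per segment is enough.

## III. Theorem of Tracking

Throughout, $C$ denotes a finite constant that depends only on $\eta$ and may change from line to line.

*Theorem 1:* Let the responses lie in $[0,1]$, let (1) hold, and let there be at most $S$ segments. Then procedure 1)–3) satisfies

$$R_T\le(1+8\eta)\left[\theta T+\frac{MS}{2\theta}\left(\sigma^2+\eta^2+C\delta+C\theta\right)\right]+\frac{CS}{\theta}. \tag{8}$$

This remains true if the switching times and the new distributions are chosen on the basis of the past.

*Proof:* The proof has six parts.

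*A. Reduction to one segment.* The sum of $a_t-y_t$ over the measurements of one trial up to time $T$ is $b$ minus its last account, and is thus less than $b+3$. On average $\alpha T$ trials are created. The $\xi_t$ have conditional mean zero, and $a_t-\zeta_t\le0$ when the stack is empty. Therefore $E\sum_{t\le T}(a_t-\zeta_t)\le\theta T$, and

$$R_T\le(1+8\eta)\theta T+E\sum_{t=1}^T(Q_t^*-a_t-8\varepsilon)^+. \tag{9}$$

Condition on the past at the start of a segment, and let that segment continue forever. This can only increase its contribution to the last sum. We may thus assume a stationary environment, with means $Q(z)$ and maximum $Q^*$, and start from any stack that the procedure can reach. Put

$$d_t=Q^*-a_t,\qquad v=\sigma^2+\eta^2.$$

It suffices to prove that

$$E\sum_{t=1}^\infty(d_t-8\varepsilon)^+\le(1+8\eta)\frac{M}{2\theta}(v+C\delta+C\theta)+\frac C\theta. \tag{10}$$

*B. Families.* The *family* of a new trial consists of that trial, the trials created at its measurements, those created at their measurements, and so on. A family occupies consecutive steps until all its members have been removed. If this never happens, the family is *endless*. Every price in a family is at least the opening price of its founder.

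We draw the randomness of a new trial in advance. Its *record* consists of its strategy, an infinite i.i.d. sequence of perturbed responses, an infinite sequence of coins for 3), and an independent record for each of its possible children. The record is independent of everything that precedes the creation of the trial. Together with the opening price, it determines the whole family.

The following lemma is proved in the Appendix.

*Lemma 1:* Let $U_n\ge0$ be an adapted process with $U_0=b+3$, and let $\tau$ be a stopping time. Suppose that on $\{n<\tau\}$,

$$U_{n+1}-U_n\le V_{n+1}+\xi_{n+1}.$$

Here $V_{n+1}$ is bounded with conditional mean at most $x$, where $x>0$, and $\xi_{n+1}=\pm\eta$ is a fair sign independent of $V_{n+1}$ and the past. Then, with $\phi=4x/\eta^2$,

$$P\{\tau=\infty\}\le(b+3)\phi,\qquad P\{U_n\ge1/\phi\text{ for some }n\le\tau\}\le2(b+3)\phi.$$

Consider a family whose opening price is at least $Q^*-x$, where $x\ge0$. Let $U$ be the sum of the quantities (account $+\,3$) over its members on the stack. A removal decreases $U$, and a creation adds $b+3$. Lemma 1 therefore applies with

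$$V=\zeta_t-a_t+(b+3)\,\text{Ind}\{\text{a trial is created}\},$$

whose conditional mean is at most $x+\theta$. Whatever the founder's strategy,

$$\alpha\,P\{\text{the family is endless}\}\le4\theta(x+\theta)/\eta^2. \tag{11}$$

*C. Sound trials.* Consider a new trial whose strategy has mean $Q$ and whose opening price is $Q-x$. Let $W_n$ be the sum of the first $n$ perturbed responses in its record, minus $nQ$. Call the trial *sound* if

$$b+xn+W_n>0\quad\text{and}\quad|W_n|\le nr(n),\qquad\text{for all }n\ge1. \tag{12}$$

By (7), a sound trial satisfies

$$Q-4r(n)\le\pi_n\le Q-\min\{x,r(n)\},\qquad n\ge1. \tag{13}$$

Since $r$ is nonincreasing, its account at age $n$ is at least $b+W_n+n\min\{x,r(n)\}$, which is positive by (12). Thus *a sound trial is never removed.*

Define

$$p(x)=\frac{2bx}{v+2(b+1)x}.$$

This function is increasing, and $p(x)\ge x/2$ on $[0,1]$. The next lemma is also proved in the Appendix.

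*Lemma 2:* If $\varepsilon/2\le x\le1$, the trial is sound with probability at least $(1-2\eta)p(x)$.

We now count sound trials. Let $\mathcal A$ be a nonempty set of strategies with means at least $Q_0$. Let $\mathcal L$ be a set of prices, all at most $Q_0-3\varepsilon/2$. A *success* is a step with $a_t\in\mathcal L$ at which a sound trial with strategy in $\mathcal A$ is created. A measurement in the record of that trial is *exposed* if its price is at most $\max\mathcal L$.

*Lemma 3:* Suppose that for every success, given the past and the new trial's strategy and responses, the probability that some exposed measurement founds an endless family is at most $\beta<1$. Then

$$E\sum_{t=1}^\infty p(Q_0-a_t-\varepsilon)\,\text{Ind}\{a_t\in\mathcal L\}\le\frac{M}{\alpha|\mathcal A|(1-2\eta)(1-\beta)}. \tag{14}$$

To prove this, note that after a success all steps belong to the family of the sound trial. Unexposed measurements, and the families they found, have prices above $\max\mathcal L$. A later success must therefore create a member of a family founded at an exposed measurement. That family then contains a sound trial and is endless.

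Each success is thus the last one with conditional probability at least $1-\beta$. Since there is at most one last success, the expected number of successes is at most $1/(1-\beta)$. By Lemma 2, a step with $a_t\in\mathcal L$ is a success with conditional probability at least

$$\alpha\,\frac{|\mathcal A|}{M}\,(1-2\eta)\,p(Q_0-a_t-\varepsilon).$$

Summing over $t$ gives (14).

*D. Prices far below the optimum.* Let $L\ge4$, and call an age $n\ge1$ *young* if $4r(n)>L\theta$. By (6), a young age satisfies $n<N(16\eta/L)^{3/2}$. Hence

$$\sum_{n\text{ young}}r(n)\le48\,\varepsilon N\sqrt{\eta/L}.$$

Also, $\theta<r(n)$ at young ages, and $\theta\varepsilon N=\Lambda/\eta$. We can therefore fix $L$, depending only on $\eta$, so large that

$$\sum_{n\text{ young}}\frac{4\theta(8r(n)+\theta)}{\eta^2}\le\frac{36\cdot48\,\Lambda}{\eta^3}\sqrt{\frac\eta L}\le\eta. \tag{15}$$

For $D\ge0$, let $\mathcal A_D=\{z:Q(z)\ge Q^*-D\}$. Apply Lemma 3 with $\mathcal A=\mathcal A_D$, $Q_0=Q^*-D$, and $\mathcal L$ the set of prices below $Q^*-2D-L\theta$.

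The measurement at age $0$ founds a family with probability $\alpha\le\eta$. If a measurement at age $n\ge1$ is exposed, then (13) gives $4r(n)>D+L\theta$. Its age is then young, and its price is at least $Q^*-8r(n)$. By (11) and (15), we may take $\beta=2\eta$.

On $\mathcal L$ we have $Q_0-a_t-\varepsilon\ge d_t/2$, so that $p(Q_0-a_t-\varepsilon)\ge d_t/4$. Consequently,

$$E\sum_{t=1}^\infty d_t\,\text{Ind}\{d_t>2D+L\theta\}\le\frac{5M}{\alpha|\mathcal A_D|}. \tag{16}$$

*E. Prices that few strategies can pay.* Let $f\in(0,1)$ be a constant to be chosen, and let $q$ be the $\lceil fM\rceil$th largest mean. At least $fM$ strategies have mean at least $q$, and fewer than $fM$ have mean above $q$. Put

$$a_*=\max\{q+\varepsilon/2,\ Q^*-L\theta\},\qquad J=\lceil2/\eta\rceil,$$

and note that $a_*+J\varepsilon\le2$. For $0\le j\le J$, let $s_j$ be the largest probability that a new family is endless, over all opening prices of at least $a_*+j\varepsilon$.

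Consider such a family. If its founder has mean above $q$, then by (11) it is endless with probability at most

$$\bar s=4(L+1)\theta^2/(\alpha\eta^2).$$

Otherwise, the founder's account decreases in conditional mean by at least $(j+\frac12)\varepsilon$ per measurement. Its expected lifetime is then at most $(b+3)/((j+\frac12)\varepsilon)$, and its expected number of children is at most $1/((j+\frac12)\eta)$. In that case the family can be endless only if the family of a child is endless. Hence

$$s_j\le f\bar s+\frac2\eta s_{j+1}\quad(j<J),\qquad s_J\le f\bar s+\frac12s_J.$$

It follows that $s_0\le Cf\bar s$, with $C$ independent of $f$. Since $N\theta^2=\Lambda/\eta^2$, we can fix $f$, depending only on $\eta$, so small that

$$N\alpha s_0\le\eta. \tag{17}$$

*F. Completion of the proof.* If $Q^*-q<(L+1)\theta$, call the prices $a\le q-3\varepsilon/2$ *crowded*. Otherwise, no price is crowded. We claim that

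$$E\sum_{t=1}^\infty d_t\,\text{Ind}\{a_t\text{ is crowded}\}\le C/\theta. \tag{18}$$

Only the first case needs proof. By (16) with $D=Q^*-q$, the steps with $d_t>(3L+2)\theta$ contribute at most $5/(\alpha f)$. At most $(3L+2)/\eta+1$ crowded prices remain. For each such price $a$, apply Lemma 3 with $\mathcal A=\mathcal A_D$, $Q_0=q$, and $\mathcal L=\{a\}$. No measurement is exposed, so the expected number of visits to $a$ is at most $5/(\alpha f\varepsilon)$. Each visit contributes at most $(3L+2)\theta$, and (18) follows from (3).

Next, $\mathcal A_\delta=Z$ by (1). Thus (16) gives

$$E\sum_{t=1}^\infty d_t\,\text{Ind}\{d_t>2\delta+L\theta\}\le C/\theta. \tag{19}$$

Finally, let $\mathcal A$ consist of one best strategy, and let $Q_0=Q^*$. Let $\mathcal L$ consist of the prices $a$ that are not crowded and satisfy

$$8\varepsilon<Q^*-a\le2\delta+L\theta.$$

By (6) and (13), every exposed measurement has age below $N$. We bound the probability of founding an endless family in three groups of ages.

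- Age $0$ contributes at most $\alpha\le\eta$.
- The young ages contribute at most $\eta$, by (11), (13), and (15).
- At any other age, a child has opening price at least $Q^*-L\theta$. Its opening price is also at least $q+\varepsilon/2$. This is immediate if $Q^*-q\ge(L+1)\theta$. Otherwise, the success occurred at a price $a>q-3\varepsilon/2$, and the child opens at $a+2\varepsilon$ or more. These ages therefore contribute at most $N\alpha s_0\le\eta$.

Lemma 3 applies with $\beta=3\eta$. Since $\alpha b=\theta/(1+\eta)$, it yields

$$E\sum_{t=1}^\infty(d_t-\varepsilon)\,\text{Ind}\{a_t\in\mathcal L\}\le\frac{1+\eta}{(1-2\eta)(1-3\eta)}\cdot\frac M{2\theta}\Big(v+2(b+1)(2\delta+L\theta)\Big). \tag{20}$$

The first factor is at most $1+8\eta$ for $\eta\le1/20$. Every step with $d_t>8\varepsilon$ is covered by (18), (19), or (20). This proves (10) and the theorem.

*Remark 1:* Bound (10) depends neither on the initial stack nor on the length of the segment. No logarithm arises because soundness is a single event for the whole life of a trial, and because the sum in (15) is bounded uniformly in $\theta$.

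*Remark 2:* For fixed $\theta$, (8) holds for all $T$ at once. If the number of segments is random, as under Markov switching, the same proof gives (8) with $S$ replaced by its expectation.

## IV. Minimax Optimality

The main terms of (8) are $\theta$ per step and $\sigma^2M/(2\theta)$ per switch. We now show that no procedure can balance these two costs more favorably.

A procedure that notices a change can concentrate its search just after it. The construction therefore hides almost every change. Each time, one poor strategy is raised to twice the advantage of the current best, and nothing else moves.

*Theorem 2:* Fix $\sigma\in(0,1/2]$. If $M\to\infty$, $S\to\infty$, and $\delta^2T/(MS)\to\infty$, then

$$R^*\ge(1-o(1))\,\sigma\sqrt{2MST}. \tag{21}$$

*Proof:* It suffices to bound the average regret over a random environment drawn in advance. Fix $\kappa\in(0,1/4)$ and put

$$m=\lceil1/\kappa\rceil,\qquad\rho=(1-2\kappa)S/T,\qquad n=\lceil\kappa/\rho\rceil,\qquad\ell_0=\kappa^{-3}\sqrt{M\rho}.$$

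All responses take the two values $\frac12\pm\sigma$. A strategy has *height* $\ell$ if its mean is $\frac12+\ell$. Initially $z_1$ has height $\ell_0$ and the others have height $0$.

Divide time into blocks of $n$ steps. Since $n=o(T)$, the complete blocks cover $(1-o(1))T$ steps. Let $\ell$ be the largest height at the start of a block. With probability $\rho n$, which is eventually at most $2\kappa$, the block contains a *raise*. A step $\tau$ of the block and a strategy of height $0$ are then chosen uniformly and independently, and that strategy has height $2\ell$ from step $\tau$ on. After every $m$th raise, the initial heights are restored at the end of the block.

Raises cease once their number reaches $\lfloor(S-1)/(1+\kappa)\rfloor$, so there are at most $S$ segments. Without this limit, the number of raises would be binomial with mean at most $(1-2\kappa)S$. By Chebyshev's inequality, the limit is reached with probability $o(1)$. All heights are at most $2^m\ell_0=o(\delta)$. Thus the distributions are eventually well defined and satisfy (1).

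Condition on everything before a block at whose start the limit has not been reached, and number the steps of the block $1,\cdots,n$. Let $M'\ge M-m$ be the number of strategies of height $0$. Let $P_0$ be the law without a raise, and $P_{z,\tau}$ the law when $z$ is raised at step $\tau$. Put

$$e_t=P_0\{\text{step }t\text{ uses a strategy of height }0\},\qquad\bar e=\frac1n\sum_{t=1}^ne_t.$$

Under $P_0$ the regret in the block is at least $\ell n\bar e$. Under $P_{z,\tau}$, each step $t\ge\tau$ that does not use $z$ costs at least $\ell$.

The Kullback–Leibler divergence of a response of height $0$ relative to one of height $2\ell$ is

$$I=-\tfrac12\log(1-4\ell^2/\sigma^2)=(1+o(1))\,2\ell^2/\sigma^2.$$

By the chain rule, the divergence of $P_0$ relative to $P_{z,\tau}$, up to and including the choice at step $\tau+j$, is $I$ times the $P_0$-expected number of uses of $z$ in steps $\tau,\cdots,\tau+j-1$ (see [17]).

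Let $u_{\tau,j}$ be the average, over the $M'$ strategies $z$, of $P_{z,\tau}\{\text{step }\tau+j\text{ does not use }z\}$. Let $\bar p\le1/M'$ be the corresponding average of $P_0\{\text{step }\tau+j\text{ uses }z\}$. Write $\text{kl}$ and $H$ for the binary divergence and entropy. Data processing and joint convexity give

$$(1-\bar p)\log\frac1{u_{\tau,j}}-H(\bar p)\le\text{kl}(\bar p,1-u_{\tau,j})\le\frac I{M'}\sum_{t=\tau}^{\tau+j-1}e_t.$$

Since $M'\to\infty$, it follows uniformly that

$$u_{\tau,j}\ge(1-o(1))\exp\left(-\frac I{M'-1}\sum_{t=\tau}^{\tau+j-1}e_t\right). \tag{22}$$

For $0\le j\le\kappa n$, the average of the sum in (22) over $\tau=1,\cdots,n-j$ is at most $j\bar e/(1-\kappa)$. Jensen's inequality therefore gives, eventually,

$$\frac1n\sum_{\tau=1}^{n-j}u_{\tau,j}\ge(1-2\kappa)\exp(-\gamma\bar ej),$$

where

$$\gamma\triangleq\frac I{(1-\kappa)(M'-1)}=(1+o(1))\frac{2\ell^2}{(1-\kappa)\sigma^2M}.$$

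Moreover, using $1-\exp(-s)\ge s/(1+s)$,

$$\sum_{0\le j\le\kappa n}\exp(-\gamma\bar ej)\ge\int_0^{\kappa n}\exp(-\gamma\bar es)\,ds\ge\frac1{\gamma\bar e+1/(\kappa n)}.$$

The conditional expected regret per step of the block is thus at least

$$(1-2\kappa)\left[\ell\bar e+\frac{\rho\ell}{\gamma\bar e+1/(\kappa n)}\right]\ge(1-2\kappa)\left[2\ell\sqrt{\rho/\gamma}-\frac\ell{\gamma\kappa n}\right], \tag{23}$$

by the inequality of the arithmetic and geometric means.

The first term in the last bracket is $(1+o(1))\,\sigma\sqrt{2(1-\kappa)M\rho}$, for each of the $m$ possible values of $\ell$. The second is eventually at most $\sigma^2M\rho/(\kappa^2\ell_0)\le\kappa\sigma\sqrt{M\rho}$. Summing over the blocks and then letting $\kappa\to0$ proves (21).

## V. Organization of the Search

It remains to choose the parameters.

*Theorem 3:* Let the responses lie in $[0,1]$.

i) With no further restriction ($\sigma=1/2$, $\delta=1$), there are absolute constants $c_1,c_2>0$ such that, for all $M\ge2$ and $1\le S\le T$,

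$$c_1\min\{T,\sqrt{MST}\}\le R^*\le c_2\min\{T,\sqrt{MST}\}. \tag{24}$$

The search attains the upper bound with $\eta=1/20$ and $\theta=\min\{1/4,\sqrt{MS/T}\}$.

ii) Fix $\sigma\in(0,1/2]$, and let $M\to\infty$, $S\to\infty$, $\delta\to0$, and $\delta^2T/(MS)\to\infty$. Then

$$R^*=(1+o(1))\,\sigma\sqrt{2MST}. \tag{25}$$

The search attains this value with $\theta=\sigma\sqrt{MS/(2T)}$ and $\eta\to0$ sufficiently slowly.

*Proof:* If $T\ge16MS$, the upper bound in (24) follows from (8) and $R_T\le T$. Otherwise, $R_T\le T\le4\sqrt{MST}$.

For the lower bound we use the construction in [3, proof of Theorem 5.1]. For every $n$, it gives a distribution over stationary environments with binary responses under which every procedure has $n$-step regret at least $c\min\{n,\sqrt{Mn}\}$, with $c>0$ absolute. Use $S$ independent copies with $n=\lfloor T/S\rfloor$.

In ii), $\theta\to0$. For fixed $\eta$, Theorem 1 gives

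$$\overline{\lim}\ \frac{R_T}{\sigma\sqrt{2MST}}\le(1+8\eta)\left(1+\frac{\eta^2}{2\sigma^2}\right),$$

uniformly over the environments. Let $\eta\to0$ slowly and apply Theorem 2.

*Remark 1:* Every SAVS is included in the definition of $R^*$. In the worst case over switching environments, no automaton can therefore improve on the search by more than a constant factor. Under the conditions of ii), none can improve on it to first order.

*Remark 2:* In [1], difficulty is measured by the number of strategies times the variance, divided by a squared gap. The last condition of ii) says that the average segment is long compared with such a ratio, namely $M\sigma^2/\delta^2$.

*Remark 3:* Suppose that at every step the best strategy exceeds all others by at least $D>0$. With the parameters of i), the expected fraction of measurements spent on other strategies is at most $c_2\sqrt{MS/(D^2T)}$. This is a nonstationary counterpart of the ε-optimality proved in [1].

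## VI. Conclusion

For bounded responses, the minimax regret in a switching environment is of order $\min\{T,\sqrt{MST}\}$. With many strategies, many long segments, and gaps that are small compared with the noise, it is asymptotic to $\sigma\sqrt{2MST}$. A probabilistic search with constant parameters attains both values.

The constants $C$ in the proof are large, and no claim is made about performance on small problems. The exact constant has not been determined for fixed $M$, or for gaps comparable with the noise. Finally, $\theta$ must be matched to $S/T$. Whether a fully self-organizing search can attain (24) without this knowledge is not settled here.

## Appendix

### Proof of Lemma 1

Both claims are trivial unless $(b+3)\phi<1$. In that case $\phi\eta<1$, so that $\log\cosh(\phi\eta)>\phi^2\eta^2/4=\phi x$. By Jensen's inequality, on $\{n<\tau\}$,

$$E\{e^{-\phi U_{n+1}}\mid\text{past}\}\ge e^{-\phi U_n}e^{-\phi x}\cosh(\phi\eta)=(1+c)e^{-\phi U_n}$$

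for a constant $c>0$. Hence $Y_n=1-\exp(-\phi U_{n\wedge\tau})$ is a nonnegative supermartingale with $Y_0\le(b+3)\phi$. The maximal inequality gives the second claim, since $1-e^{-1}>1/2$.

Summing the expected decrements of $Y_n$ gives

$$c\sum_nE\{e^{-\phi U_n}\,\text{Ind}\{n<\tau\}\}\le1.$$

Thus $Y_n\to1$ almost surely on $\{\tau=\infty\}$, and Fatou's lemma gives the first claim.

### Proof of Lemma 2

The increments of $W_n$ are i.i.d. and centered. They have variance at most $v\le1$ and absolute value less than $2$. Bernstein's bound [18] gives

$$\log Ee^{\pm sW_1}\le\frac{vs^2}{2(1-s)},\qquad0<s<1.$$

For $c>0$ and $s=2c/(v+2c)$, the processes $\exp(s(\pm W_n-cn))$ are therefore supermartingales. For either sign and any $h>0$,

$$P\{\pm W_n\ge h+cn\text{ for some }n\}\le\exp\left(-\frac{2hc}{v+2c}\right). \tag{26}$$

Let $A$ be the event that $b+xn+W_n>0$ for all $n$. By (26) and $1-e^{-s}\ge s/(1+s)$, we have $P\{A\}\ge p(x)$. Because $p(x)$ may be small, the other requirement of (12) has to be controlled relative to it.

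Put $c_k=2^k\varepsilon$ and $h_k=\Lambda2^{-k/2}/\varepsilon$, so that $nr(n)=\min_k(h_k+c_kn)$. Only the lines with $c_k<2$ can be crossed by $|W_n|$. For these lines,

$$h_k=\Lambda/\sqrt{\varepsilon c_k}\ge8,\qquad h_kc_k=\Lambda2^{k/2}.$$

In particular, the right side of (26) with $h=h_k/4$ and $c=c_k$ is at most $g_k$.

Let $A'$ be the event that $W_n\ge-nr(n)$ for all $n$. By (4), $P\{A'\}\ge1-\sum_kg_k\ge1-\eta$. Both $A$ and $A'$ are increasing in the increments. Harris's inequality [18] states that increasing events of independent random variables are positively correlated. Applying it over a finite horizon and passing to the limit gives

$$P\{A\cap A'\}\ge(1-\eta)p(x). \tag{27}$$

It remains to consider upward crossings. Fix $k$ with $c_k<2$, and let $\nu$ be the first $n$ with $W_n\ge h_k/2$. Put $U_n=b+3+xn+W_n$, stopped at the first time $\tau$ at which $U_n\le3$. Then $A=\{\tau=\infty\}$.

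Apply Lemma 1 with the drift bound $2^{k+1}x$, which is at least $\max\{x,c_k\}$. The corresponding $\phi$ satisfies $1/\phi\le h_k/2$. Therefore

$$P\{\nu<\tau\}\le16(b+3)2^kx/\eta^2.$$

At time $\nu$ we have $W_\nu\le h_k/2+2\le3h_k/4$. By the strong Markov property and (26), the walk subsequently crosses $h_k+c_kn$ with conditional probability at most $g_k$. Summing over $k$ and using (4),

$$P\{A,\ W_n>nr(n)\text{ for some }n\}\le\frac{16(b+3)x}{\eta^2}\sum_{k\ge0}2^kg_k\le\frac{\eta x}2\le\eta\,p(x).$$

Subtracting this from (27) proves the lemma.
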